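\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Certifying Linear Correctors: A Hardness Criterion for Output Min-Entropy and Its Consequences for Markov and Oscillator Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent raw bits, the worst-case output min-entropy of a linear corrector is determined by the weight distribution of its code, so candidate correctors can be evaluated and ranked.
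We prove a limit on extending this approach to dependent bits.
Fix any stationary $\psi$-mixing binary source in which two biased parities, each oriented to favor zero, are negatively correlated.
Then it is NP-hard, under randomized reductions, to tell whether a given corrector of length $n$ misses full output min-entropy by at most $2^{-\Omega(n)}$ bits or by $\Omega(n)$ bits.
This holds even for code rates within any fixed margin of the min-entropy rate.
The criterion covers the standard oscillator model with Gaussian jitter, unless twice the frequency ratio is an integer.
It also classifies the stationary two-state Markov sources with positive rational transition probabilities.
Those that are biased and negatively correlated require time $\exp(n^{1-o(1)})$ under the randomized exponential time hypothesis.
For all others, we give an exact formula, which an algorithm of Liu and Yin approximates in time $\exp(\widetilde O(n^{1/3}))$.
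Finally, we prove the same hardness for the worst case over time-varying first-order Markov sources with any prescribed conditional min-entropy in $(0,1)$.
\end{abstract}

\begin{IEEEkeywords}
Min-entropy, true random number generator, linear correctors, Markov sources, hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} bits sampled from the noise source of a true random number generator (TRNG) are usually biased and correlated, and they have to be compressed before use.
Standards such as NIST SP 800-90B \cite{NIST} ask the designer to account for the min-entropy of the result.
A post-processing function is therefore useful only if its output is good and can also be shown to be good.

Linear correctors \cite{Dichtl,Lacharme} are among the cheapest such functions.
A linear corrector multiplies $n$ raw bits by the generator matrix of a binary $[n,k]$-code $C$.
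Gruji\'c and Verbauwhede \cite{GV} proved that, over all sources of independent bits with min-entropy at least $h$ each, the smallest output min-entropy is exactly
\begin{equation}\label{eq:GV}
k-\log_2\sum_{\bs u\in C}\varepsilon^{\HW(\bs u)},\qquad \varepsilon=2^{1-h}-1,
\end{equation}
where $\HW$ is the Hamming weight.
Their proof rests on a \emph{coset-coset inequality}, which says that the most probable input is mapped to a most probable output.
They then evaluated \eqref{eq:GV} on thousands of codes and selected those of highest rate that deliver at least $k-0.001$ bits.
They left tight bounds for wider families of sources as future work.

Independence is an idealization, and the usual stochastic models of TRNGs have memory \cite{Baudet}.
Good correctors for such sources are easy to obtain by choosing a matrix at random.
The selection technique of \cite{GV} needs more than that: a bound that applies to any candidate matrix, is nearly tight, and can be evaluated.
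We ask for which sources such a bound can exist.

\subsection{Our Contributions}

We call a source \emph{frustrated} if it has two biased parities that are negatively correlated once each is oriented to favor zero.
Our main result, Theorem~\ref{thm:main}, applies to every fixed stationary source that is frustrated and $\psi$-mixing.
It shows that it is NP-hard, under randomized reductions, to distinguish correctors with output min-entropy
\begin{equation}\label{eq:gap}
\text{at least } k-2^{-\gamma n}\qquad\text{from those with}\qquad\text{at most } k-\gamma n,
\end{equation}
for a constant $\gamma>0$.
The source is known exactly, its dependence may be arbitrarily weak, and the code rate may be within any fixed margin of the min-entropy rate.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every valid polynomial-time bound must thus undervalue some almost perfect correctors by a linear number of bits.
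In particular, this applies to every stationary $\psi$-mixing source that violates the coset-coset inequality.

We then treat three models of practical interest.
For stationary two-state Markov sources with positive transition probabilities, either \eqref{eq:GV} extends to an exact formula or the problem \eqref{eq:gap} is hard, and we determine which case occurs (Theorem~\ref{thm:markov}).
The oscillator model of \cite{Baudet} is hard for every positive jitter, provided that twice the frequency ratio is not an integer (Theorem~\ref{thm:osc}).
The problem is also hard in the direct first-order extension of the model of \cite{GV}, where only a lower bound on the conditional min-entropy of each bit is known (Theorem~\ref{thm:class}).

These results are asymptotic and concern the worst case over correctors.
They do not exclude tight bounds for special families of codes, or exhaustive evaluation of short ones.

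\section{Preliminaries}

\subsection{Notations and Definitions}

Vectors and matrices are written in bold, random variables in calligraphic letters, and logarithms are to base 2.
Let $\X\in\F^n$ have law $P$.
The \emph{bias} of the parity $\bs u\cdot\X$ is $\widehat P(\bs u)=\EE[(-1)^{\bs u\cdot\X}]$.
If $\bs G$ generates an $[n,k]$-code $C$, then Fourier inversion gives
\begin{equation}\label{eq:fourier}
\PP[\bs G\X=\bs G\bs x]=2^{-k}\sum_{\bs u\in C}(-1)^{\bs u\cdot\bs x}\widehat P(\bs u).
\end{equation}
Hence, zero is a most probable output whenever all biases are non-negative.
The output min-entropy
\[
\HH_P(C)=-\log\max_{\bs y}\PP[\bs G\X=\bs y]
\]
depends on $\bs G$ only through $C$, so we identify correctors with codes.
It does not change when a fixed vector is added to $\X$, and it does not increase when $C$ is replaced by a subcode.

A \emph{model} specifies a set of laws on $\F^n$ for every $n$.
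A stationary source is a model with one law for each $n$.
We write $\HH(C)$ for the minimum of $\HH_P(C)$ over the model and call
\[
\DD(C)=\dim C-\HH(C)
\]
the \emph{deficiency}.
The acceptance criterion of \cite{GV} is $\DD(C)\le0.001$.
The \emph{min-entropy rate} of the model is $h=\lim_n\HH(\F^n)/n$.

A stationary source is \emph{$\psi$-mixing} if for every $\eta>0$ there is a gap $L_0$ such that
\begin{equation}\label{eq:mix}
2^{-\eta}\,\PP[E]\,\PP[E']\le\PP[E\cap E']\le2^{\eta}\,\PP[E]\,\PP[E']
\end{equation}
whenever $E$ depends on the bits up to some time $i$ and $E'$ on the bits after time $i+L_0$.
This holds for a function of a stationary Markov process whose multi-step transition densities, relative to the stationary law, tend uniformly to 1.
Irreducible aperiodic finite chains are examples.
For a $\psi$-mixing source, the sequence $\HH(\F^{n-L_0})-\eta$ is superadditive, so $h$ exists by Fekete's lemma.

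\begin{definition}
A stationary source is \emph{frustrated} if, for some length and some $\bs u,\bs v$,
\begin{equation}\label{eq:frus}
\widehat P(\bs u)\,\widehat P(\bs v)\,\widehat P(\bs u\oplus\bs v)<\widehat P(\bs u)^2\,\widehat P(\bs v)^2 .
\end{equation}
\end{definition}

Inequality \eqref{eq:frus} forces $\widehat P(\bs u)\widehat P(\bs v)\ne0$.
It also forces $\bs u$ and $\bs v$ to be non-zero and distinct, and thus linearly independent.
Up to orientation, it is the failure of the second Griffiths inequality for ferromagnets \cite{KS}.

\noindent\textit{Example:} Suppose that the raw bits have bias $a\ne0$ and a negative autocorrelation at some lag.
The XOR of two bits at that lag has bias less than $a^2$, so the source is frustrated.

\subsection{Computational Complexity}

Let $\alpha(\Gamma)$ be the size of a largest independent set in a graph $\Gamma$.
Our starting point is the PCP theorem with quasi-linear length, combined with the standard linear-size reductions to graphs of bounded degree.

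\begin{lemma}[from \cite{Dinur,PY}]\label{lem:pcp}
There are constants $d\ge1$ and $0<\zeta<\tau\le1$, and a polynomial-time map from 3-CNF formulas with $s$ clauses to graphs $\Gamma$ with $N$ vertices and degrees at most $d$, where $s\le N\le s\log^{O(1)}s$, with the following property.
If the formula is satisfiable, then $\alpha(\Gamma)\ge\tau N$.
Otherwise, $\alpha(\Gamma)\le(\tau-\zeta)N$.
\end{lemma}

\begin{definition}\label{def:hard}
A model with min-entropy rate $h$ is \emph{hard to certify} if, for every $\delta>0$, there are $\gamma>0$ and a randomized polynomial-time map with the following properties.
For large $s$, it sends a 3-CNF formula with $s$ clauses to a corrector $C$ of rate at least $h-\delta$ and length $n$, where $s\le n\le s\log^{O(1)}s$, and:
\begin{itemize}
\item if the formula is satisfiable, then always $\DD(C)\ge\gamma n$;
\item otherwise, $\DD(C)\le2^{-\gamma n}$ with probability $1-o(1)$.
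\end{itemize}
\end{definition}

This has three immediate consequences.
First, no randomized polynomial-time algorithm separates the two kinds of correctors unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
Second, no randomized algorithm does so in time $\exp(n^{1-\xi})$, for any $\xi>0$, under the randomized exponential time hypothesis (ETH), which rules out time $2^{o(s)}$ for 3-SAT \cite{IPZ}.
Third, the designer cannot in general supply a short proof of quality.
If every corrector with $\DD(C)\le2^{-\gamma n}$ had a certificate verifiable in polynomial time, and none with $\DD(C)\ge\gamma n$ had one, then $\mathrm{coNP}\subseteq\mathrm{AM}$, and the polynomial hierarchy would collapse \cite{BHZ}.

\section{Previous Work}

Lacharme \cite{Lacharme} bounded the output min-entropy through the minimum distance, and \eqref{eq:GV} is the tight form of that bound.
Sk\'orski et al.\ \cite{SSG} rederived it from \eqref{eq:fourier} and obtained estimates in other norms, again for independent bits.
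Zhou and Bruck \cite{ZB} studied linear extraction from hidden Markov sources in statistical distance.

Computing a weight distribution exactly is NP-hard \cite{BMT}, but this does not imply a gap such as \eqref{eq:gap}.
Goldberg and Jerrum \cite{GJmatroid} showed that a fully polynomial approximation scheme for the sum in \eqref{eq:GV} would yield one for counting independent sets in bipartite graphs.
In the other direction, Liu and Yin recently gave a subexponential algorithm for log-supermodular sums.
We use the following case of it for the running time in Theorem~\ref{thm:markov}, and nowhere else.

\begin{lemma}[from \cite{LY}]\label{lem:LY}
Fix $\xi>0$. Given $n$ binary vectors and positive rational weights $v_1,\dots,v_n$ of bit length $O(\log n)$, the sum
$\sum_{S\subseteq\{1,\dots,n\}}2^{-\mathrm{rank}(S)}\prod_{j\in S}v_j$
can be approximated within a factor $2^{\xi}$ by a bounded-error randomized algorithm in time $\exp(\widetilde O(n^{1/3}))$.
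\end{lemma}

The closest hardness results for min-entropy are those of Lyngs\o{} and Pedersen \cite{LP} for hidden Markov models and of Watson \cite{Watson} for sampling circuits.
There, the instance is encoded in the source or in a non-linear sampler.
Here, the source is fixed and may have only two states, and the instance must be encoded in a linear map.
The closest analogue in approximate counting is the hardness of antiferromagnetic spin systems \cite{DFJ,SlySun}, which requires interactions beyond the uniqueness threshold.
Our criterion has no such threshold.

We borrow several ideas.
Simulating a spin by a random gadget with two coexisting phases comes from \cite{DFJ,SlySun}, and a gadget with an ordered and a disordered phase appears in \cite{GJpotts}.
Inequality \eqref{eq:cutset} below is a min-entropy counterpart of the distributed leftover hash lemma \cite{Wull}.
Lemma~\ref{lem:subspace} counts linearly independent tuples in the manner of Zyablov and Pinsker \cite{ZP}; see \cite{PB,SSV} for related moment bounds.
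Lemma~\ref{lem:subcode} is a variant of known pointwise guarantees for linear hashing, proved for one source in \cite{DD,Lund} and for families under Fourier assumptions in \cite{Doron}.
We include short proofs of these two auxiliary lemmas in the form that we need.

\section{Limits on the Min-entropy Bound}

We will construct a corrector whose deficiency is nearly proportional to the independence number of a given graph, and then pass to a random subcode to obtain \eqref{eq:gap}.
Both steps use the following estimate, in which $w(S)$ denotes $\sum_{\bs x\in S}w(\bs x)$.

\begin{lemma}\label{lem:subspace}
Let $w$ be a non-negative function on a finite binary vector space $E$, and let $V$ be a uniformly random subspace of codimension $r$.
For every $\bs x\in E$, $K>0$ and integer $t\ge1$, the inequality
\[
w(\bs x\oplus V)\le K\,2^{-r}w(E)+2^t\max w
\]
fails with probability at most $K^{-t}$.
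\end{lemma}

\begin{proof}
Let $\Sigma$ be the sum of $\prod_{i=1}^tw(\bs x\oplus\bs v_i)$ over the linearly independent ordered $t$-tuples in $V$.
A fixed independent tuple lies in $V$ with probability at most $2^{-rt}$, so $\EE[\Sigma]\le(2^{-r}w(E))^t$.
When a tuple is chosen one vector at a time, each step excludes fewer than $2^t$ vectors.
Hence, $\Sigma\ge(w(\bs x\oplus V)-2^t\max w)^t$ whenever the difference is positive.
Markov's inequality completes the proof.
\end{proof}

We call a model \emph{regular} if one of the following holds:
\begin{itemize}
\item[(i)] it has one law for each $n$;
\item[(ii)] it has at most $2^n$ laws for each $n$, and all satisfy $|\widehat P(\bs u)|\le\omega^{\HW(\bs u)}$ for a fixed $\omega\in(0,1)$.
\end{itemize}

\begin{lemma}\label{lem:subcode}
Fix a regular model and $\kappa>0$.
If $C\subseteq\F^n$ satisfies $\HH(C)\ge k+3\kappa n$, then a uniformly random $k$-dimensional subcode of $C$ has deficiency $2^{-\Omega(n)}$ with probability $1-o(1)$.
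The implied constants depend only on the model and on $\kappa$.
\end{lemma}

\begin{proof}
Put $g=\lfloor\kappa n\rfloor$, so that $\dim C\ge k+3g$.
Choose a chain $C\supset C_1\supset C_2\supset C_3$ of dimensions $k+2g$, $k+g$ and $k$, each code uniformly inside the previous one.
Then $C_3$ is a uniform subcode of $C$.
The output of each code in the chain is the output of the previous code modulo a uniformly random subspace, whose codimension is the dimension of the smaller code.

For a law $P$ of the model, let $f_i$ be the density of the output of $C_i$ relative to the uniform law.
Each use of Lemma~\ref{lem:subspace} below has $K=n$ and $t=\Omega(n)$.
Its failure probability $2^{-\Omega(n\log n)}$ permits a union bound over all $P$ and all $\bs x$.

\textit{Step 1: $f_1$ is bounded.}
Apply Lemma~\ref{lem:subspace} to the output law of $C$, with $t=g$.
Every output of $C_1$ has probability at most $n2^{-k-2g}+2^g2^{-k-3g}$.
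Thus, $f_1\le n+1$, and by averaging, $f_2\le n+1$.

\textit{Step 2: $f_2$ is close to 1 on average.}
On $C_1$, put $w(\bs 0)=0$ and $w(\bs u)=\widehat P(\bs u)^2$ otherwise.
Parseval's identity gives
\[
w(C_1)\le\EE[f_1^2]\le n+1,\qquad w(C_2)=\EE[(f_2-1)^2],
\]
where the expectations are over a uniform output.
In case (i), the mean of $w(C_2)$ over the choice of $C_2$ is at most $(n+1)2^{-g}$, and we use Markov's inequality.

In case (ii), fix $\xi\in(0,1/2)$ with binary entropy at most $\kappa/2$.
There are at most $2^{\kappa n/2}$ words of weight at most $\xi n$, and each non-zero one lies in $C_1$ with probability at most $2^{-g}$.
With probability $1-o(1)$ none does, and then $\max w\le\omega^{2\xi n}$.
Lemma~\ref{lem:subspace} with $E=C_1$, $V=C_2$, $\bs x=\bs 0$ and $t=\lfloor\xi n\log(1/\omega)\rfloor$ gives
\[
w(C_2)\le n(n+1)2^{-g}+\omega^{\xi n}.
\]
In both cases, with probability $1-o(1)$, we have $\EE|f_2-1|\le2^{-\Omega(n)}$ for all $P$.

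\textit{Step 3: $f_3$ is close to 1 everywhere.}
Each value of $f_3$ is the average of $f_2$ over a coset of a random subspace of dimension $g$ and codimension $k$.
Lemma~\ref{lem:subspace}, applied to $|f_2-1|\le n$ with $t=\lfloor g/2\rfloor$, gives
\[
\max|f_3-1|\le n\,\EE|f_2-1|+n2^{-g/2}=2^{-\Omega(n)}.
\]
Since $k-\HH_P(C_3)=\log\max f_3$, the lemma follows.
\end{proof}

We now isolate the cause of hardness.
The Shannon entropy of a pair of bits never exceeds the sum of their individual entropies, but the min-entropy can.
For a finite set $Q$ of laws $q$ of a pair $(\mathcal A,\mathcal B)\in\F^2$, put
\[
h_A=-\log\max_{q\in Q}\PP_q[\mathcal A=0],\quad
h_B=-\log\max_{q\in Q}\PP_q[\mathcal B=0],\quad
h_{AB}=-\log\max_{q\in Q}q(0,0).
\]
We call $Q$ \emph{repulsive} if every $q\in Q$ is non-increasing in each argument and
\[
\Delta=h_{AB}-h_A-h_B>0 .
\]
A law $q$ is described by the biases $(a,b,c)$ of $\mathcal A$, $\mathcal B$ and $\mathcal A\oplus\mathcal B$, through
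\begin{equation}\label{eq:q}
4q(x,y)=1+(-1)^xa+(-1)^yb+(-1)^{x+y}c .
\end{equation}
It is non-increasing in each argument exactly when $|c|\le\min(a,b)$.

For a corrector $B\subseteq\F^{2p}$, let $\HH_Q(B)$ be its smallest output min-entropy over inputs made of $p$ independent pairs, each with some law from $Q$.

\begin{theorem}\label{thm:graph}
Fix a repulsive set $Q$ and integers $d\ge1$ and $m\ge1/\Delta$. Put
\[
r=\lceil dm(h_A+h_B)+m\Delta\rceil,\qquad
\theta=r-dm(h_A+h_B),\qquad
t=\Big\lfloor\sqrt{2dm\log(12|Q|)}\Big\rfloor+1 .
\]
From a graph $\Gamma$ with $N$ vertices and degrees at most $d$, one can construct in polynomial time a corrector $B$ of dimension $rN$, acting on $p=2dmN$ pairs, such that
\begin{equation}\label{eq:graph}
\theta\,\alpha(\Gamma)\le rN-\HH_Q(B)\le\theta\,\alpha(\Gamma)+(t+1)N .
\end{equation}
\end{theorem}

\begin{proof}
We have $m\Delta\le\theta\le2m\Delta$.
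Monotonicity gives $q(0,0)\ge1/4$, so $d(h_A+h_B)+\Delta\le dh_{AB}\le2d$, and hence $r\le2dm$.

\textit{The vertex gadget.}
Let $\Lambda$ be the set of laws of one bit of a pair with law in $Q$, either unconditioned or conditioned on a value of the other bit.
Then $|\Lambda|\le6|Q|$, and zero is a most probable value under every law in $\Lambda$.
Apply Lemma~\ref{lem:subspace} with $K=2^t$ to every product of $2dm$ laws from $\Lambda$ and every $\bs x\in\F^{2dm}$.
The total failure probability is at most $(12|Q|)^{2dm}2^{-t^2}<1$.
Therefore, there is an $r\times2dm$ matrix $\bs M$ of rank $r$ such that
\begin{equation}\label{eq:gadget}
\PP[\bs M\Z=\bs y]\le2^t\left(2^{-r}+\PP[\Z=\bs 0]\right)
\end{equation}
for all $\bs y$, whenever the bits of $\Z$ are independent with laws in $\Lambda$.
This matrix does not depend on $\Gamma$ and is built into the reduction.

\textit{The corrector.}
Give each vertex $dm$ slots for $\mathcal A$-bits and $dm$ slots for $\mathcal B$-bits.
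Allocate $2m$ pairs to each edge $\{v,v'\}$.
Of these, $m$ send $\mathcal A$ to $v$ and $\mathcal B$ to $v'$, and $m$ do the reverse.
Fill each remaining slot with the appropriate bit of a new pair, and discard the other bit.
At most $2dmN$ pairs are used, and any others are ignored.
Let $\Z_v$ be the vector of bits at $v$.
The corrector outputs $\bs M\Z_v$ for every $v$.
Different slots hold different input bits, so its dimension is $rN$.

For a vertex set $I$, let $e(I)$ be the number of edges inside $I$, and let $\Z_I$ collect the bits at its vertices.
Exactly $2m\,e(I)$ pairs have both bits in $\Z_I$.
The law of each pair can be chosen separately, so
\begin{equation}\label{eq:zero}
\max\PP[\Z_I=\bs 0]=2^{-dm(h_A+h_B)|I|-2m\Delta e(I)}=2^{-(r-\theta)|I|-2m\Delta e(I)},
\end{equation}
where the maximum is over the choices of laws.

\textit{The left inequality.}
Let $I$ be a largest independent set, and choose laws attaining \eqref{eq:zero}.
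On the event $\Z_I=\bs 0$, the output takes at most $2^{r(N-|I|)}$ values.
One of them has probability at least $2^{-rN+\theta\alpha(\Gamma)}$.

\textit{The right inequality.}
Fix any choice of laws and any output $(\bs y_v)$.
For disjoint vertex sets $U$ and $I$, put
\[
\pi(U,I)=\PP[\bs M\Z_v=\bs y_v\text{ for all }v\in U,\text{ and }\Z_I=\bs 0].
\]
Take $v\in U$ and condition on the bits at all other vertices.
The bits of $\Z_v$ come from different pairs, so they are conditionally independent, with laws in $\Lambda$.
Applying \eqref{eq:gadget} and averaging over the conditioning gives
\[
\pi(U,I)\le2^t\Big(2^{-r}\pi(U\setminus\{v\},I)+\pi(U\setminus\{v\},I\cup\{v\})\Big).
\]
Start with all vertices in $U$ and remove them one by one.
This yields
\begin{equation}\label{eq:cutset}
\PP[\text{output}=(\bs y_v)]\le2^{tN}\sum_I2^{-r(N-|I|)}\,\PP[\Z_I=\bs 0].
\end{equation}
By \eqref{eq:zero} and $\theta\le2m\Delta$, each term of the sum is at most $2^{-rN+\theta(|I|-e(I))}$.
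Deleting one endpoint of every edge inside $I$ leaves an independent set, so $|I|-e(I)\le\alpha(\Gamma)$.
There are $2^N$ terms, and \eqref{eq:graph} follows.
\end{proof}

The coefficient $\theta$ in \eqref{eq:graph} grows linearly in $m$, while the error $t+1$ grows as $\sqrt m$.
This is why any $\Delta>0$ suffices.

It remains to obtain the pairs from the raw bits.
Let $\bs u,\bs v\in\F^L$ be linearly independent.
For $B\subseteq\F^{2p}$ and $n'\ge1$, define a corrector $B[n']$ of length $pL+n'$ as follows.
It computes $(\bs u\cdot\bs x,\bs v\cdot\bs x)$ on each of the first $p$ blocks $\bs x$ of length $L$, and applies $B$ to these pairs.
It also outputs the last $n'$ raw bits unchanged.
We call these bits the \emph{tail}; they serve to raise the code rate.
Clearly, $\dim B[n']=\dim B+n'$.

\begin{lemma}\label{lem:assemble}
Consider a regular model with min-entropy rate $h$, and a repulsive set $Q$.
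Suppose that for every $\eta>0$ there are $L$ and linearly independent $\bs u,\bs v\in\F^L$ such that
\begin{equation}\label{eq:embed}
\left|\HH(B[n'])-\HH_Q(B)-\HH(\F^{n'})\right|\le\eta p
\end{equation}
for all $p,n'\ge1$ and all $B\subseteq\F^{2p}$.
Then the model is hard to certify.
\end{lemma}

\begin{proof}
Take $d,\tau,\zeta$ from Lemma~\ref{lem:pcp}.
Choose $m$ in Theorem~\ref{thm:graph} so large that $t+1\le\zeta\theta/8$.
Put $\eta=\zeta\theta/(32dm)$ and take the corresponding $L,\bs u,\bs v$.
Given $\delta$, choose an integer $J\ge1$ with $Jh/(2dmL+J)>h-\delta$.
Finally, put $R_0=r-\tau\theta+Jh$ and fix a rational $R$ with
\[
R_0+\zeta\theta/4<R<R_0+\zeta\theta/2 .
\]
All these quantities are constants.
Since $\theta\le r$ and $\zeta<\tau\le1$, we have $Jh<R<r+J$.

From the formula, construct $\Gamma$, then $B$, and then $C=B[JN]$.
This code has length $n=(2dmL+J)N$ and dimension $(r+J)N$.
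The reduction outputs a uniformly random subcode of $C$ of dimension $k=\lfloor RN\rfloor$.
For large $N$, its rate is at least $h-\delta$.

We have $\eta p=\zeta\theta N/16$ and $\HH(\F^{JN})=JhN+o(N)$.
Thus, for large $N$, \eqref{eq:embed} gives
\[
|\HH(C)-\HH_Q(B)-JhN|\le\zeta\theta N/8 .
\]

\textit{Case 1: The formula is satisfiable.}
By \eqref{eq:graph}, $\HH(C)\le(R_0+\zeta\theta/8)N$.
Every $k$-dimensional subcode then has deficiency at least $\zeta\theta N/8-1=\Omega(n)$.

\textit{Case 2: The formula is unsatisfiable.}
By \eqref{eq:graph}, $\HH(C)\ge(R_0+3\zeta\theta/4)N\ge k+\zeta\theta N/4$.
By Lemma~\ref{lem:subcode}, the subcode has deficiency $2^{-\Omega(n)}$ with probability $1-o(1)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Every stationary binary source that is $\psi$-mixing and frustrated is hard to certify.
\end{theorem}

\begin{proof}
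Take $\bs u,\bs v$ satisfying \eqref{eq:frus}.
Let $\mathcal A$ and $\mathcal B$ be the parities $\bs u\cdot\X$ and $\bs v\cdot\X$, each complemented if its bias is negative.
Their law $q$ has biases $(a,b,c)$ with $a,b>0$ and $c<ab$.
We may assume $b\le a$.
If $|c|>b$, then $c<0$, because $c<ab\le b$.
In that case, replace $\bs v$ by $\bs u\oplus\bs v$ and $\mathcal B$ by $\mathcal A\oplus\mathcal B\oplus1$, which changes the biases to $(a,|c|,-b)$.
We may therefore assume
\[
|c|\le\min(a,b),\qquad c<ab .
\]
By \eqref{eq:q}, $q$ is non-increasing in each argument and $q(0,0)<\frac{1+a}2\cdot\frac{1+b}2$.
Hence, $Q=\{q\}$ is repulsive.

Given $\eta$, append $L_0$ zeros to $\bs u$ and $\bs v$, with $L_0$ as in \eqref{eq:mix}, and let $L$ be the resulting length.
The $p$ pairs and the tail read by $B[n']$ now depend on $p+1$ intervals separated by gaps of length $L_0$.
Applying \eqref{eq:mix} $p$ times shows that their joint law is pointwise within a factor $2^{\eta p}$ of the product of their marginal laws.
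The same comparison then holds for every output probability.
By stationarity, each pair has law $q$ up to a fixed translation, and the tail has min-entropy $\HH(\F^{n'})$.
Under the product law, the output min-entropy is thus $\HH_Q(B)+\HH(\F^{n'})$.
This proves \eqref{eq:embed}, and Lemma~\ref{lem:assemble} applies.
\end{proof}

It follows that the coset-coset inequality of \cite{GV} is needed by any efficient method of certification for these sources, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\begin{corollary}\label{cor:coset}
Suppose that, for a stationary $\psi$-mixing source, some linear corrector maps a most probable input to an output that is not most probable.
Then the source is hard to certify.
\end{corollary}

\begin{proof}
Assume that the source is not frustrated.
Then $\widehat P(\bs u)\widehat P(\bs v)\widehat P(\bs u\oplus\bs v)>0$ whenever the first two factors are non-zero.
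Thus, the support of $\widehat P$ is a subspace, and the sign of $\widehat P$ is a character of it.
Extending this character gives an $\bs x$ with $(-1)^{\bs u\cdot\bs x}\widehat P(\bs u)=|\widehat P(\bs u)|$ for all $\bs u$.
By \eqref{eq:fourier} with $C=\F^n$, the vectors with this property are exactly the most probable inputs.
By \eqref{eq:fourier} again, every corrector maps them to most probable outputs, contrary to the hypothesis.
So the source is frustrated, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Selection of Linear Correctors for Dependent Sources}

We apply these results to three source models.
Table~\ref{tab:summary} collects the conclusions.

\begin{table}[h]
\centering
\caption{Certification of the Output Min-entropy of a Given Corrector}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Model & Parameters & Result\\
\midrule
Independent bits & min-entropy at least $h$ & exact enumerator formula \cite{GV}\\
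Stationary two-state chain & unbiased, or $\rho\ge0$ & exact enumerator formula (Theorem~\ref{thm:markov})\\
Stationary two-state chain & biased and $\rho<0$ & hard to certify (Theorem~\ref{thm:markov})\\
Sampled oscillator & $\sigma>0$ and $2\nu\notin\mathbb Z$ & hard to certify (Theorem~\ref{thm:osc})\\
Time-varying two-state chains & conditional min-entropy at least $h\in(0,1)$ & hard to certify (Theorem~\ref{thm:class})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Stationary Two-State Markov Sources}

Let the raw bits form a stationary chain with transition probabilities $p_{xy}=\PP[\X_{i+1}=y\mid\X_i=x]\in(0,1)$.
The bias of a bit and the correlation of neighboring bits are
\[
a=\frac{p_{10}-p_{01}}{p_{10}+p_{01}},\qquad\rho=1-p_{01}-p_{10}.
\]
Complementing all bits if necessary, we assume $a\ge0$. Put
\[
z_0=\sqrt{\frac{p_{01}p_{11}}{p_{10}p_{00}}},\qquad z_1=\frac{p_{11}}{p_{00}},\qquad z_2=\sqrt{\frac{p_{01}p_{10}}{p_{00}p_{11}}}.
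\]

\begin{theorem}\label{thm:markov}
Exactly one of the following cases applies to such a source.
\begin{enumerate}
\item If $a>0$ and $\rho<0$, the source is hard to certify.
\item If $\rho\ge0$, then every corrector $C$ of length $n\ge2$, with dual code $C^\perp$, satisfies
\begin{equation}\label{eq:ferro}
2^{-\HH(C)}=\frac{p_{10}\,p_{00}^{\,n-1}}{p_{01}+p_{10}}\sum_{\bs x\in C^\perp}z_0^{\,x_1+x_n}\,z_1^{\,x_2+\dots+x_{n-1}}\prod_{i=1}^{n-1}z_2^{\,x_i\oplus x_{i+1}} .
\end{equation}
\item If $a=0$ and $\rho<0$, then every $[n,k]$-corrector $C$ satisfies
\begin{equation}\label{eq:sym}
2^{-\HH(C)}=2^{-k}\sum_{\bs u\in C,\ \HW(\bs u)\text{ even}}\ \prod_{i=2}^n|\rho|^{\,u_i\oplus\dots\oplus u_n}.
\end{equation}
\end{enumerate}
In cases 2 and 3, with fixed rational transition probabilities, $\HH(C)$ can be computed to any fixed additive accuracy in randomized time $\exp(\widetilde O(n^{1/3}))$.
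\end{theorem}

\begin{proof}
\textit{Case 1:} The bias of $\X_1\oplus\X_2$ is $a^2+\rho(1-a^2)<a^2$.
The source is frustrated and $\psi$-mixing, so Theorem~\ref{thm:main} applies.

\textit{Case 2:} The factor in front of the sum is $P(\bs 0)$.
We check that the summand is $P(\bs x)/P(\bs 0)$, one run of ones at a time.
An interior run of length $j$ contributes $p_{01}p_{11}^{j-1}p_{10}/p_{00}^{j+1}=z_2^2z_1^j$.
A run touching exactly one end contributes $(p_{01}/p_{00})z_1^{j-1}=z_0z_2z_1^{j-1}$.
The all-one word has ratio $(p_{01}/p_{10})z_1^{n-1}=z_0^2z_1^{n-2}$.
Thus, the right side of \eqref{eq:ferro} is the probability of the zero output.

The condition $a\ge0$ gives $z_0,z_1\le1$, and $\rho\ge0$ gives $z_2\le1$.
For a linear form $\ell$ and $z\le1$, the function
\[
z^{\ell(\bs x)}=\tfrac{1+z}2+\tfrac{1-z}2(-1)^{\ell(\bs x)}
\]
has non-negative Fourier coefficients, and so does any product of such functions.
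By \eqref{eq:fourier}, zero is a most probable output.

\textit{Case 3:} The bit $\X_1$ is uniform.
The differences $\X_i\oplus\X_{i-1}$ are independent of it and of each other, and have bias $\rho$.
Complementing all differences only translates $\X$, so we may replace $\rho$ by $|\rho|$.
In $\bs u\cdot\X$, the coefficient of $\X_1$ is $\HW(\bs u)\bmod2$, and that of $\X_i\oplus\X_{i-1}$ is $u_i\oplus\dots\oplus u_n$.
Now \eqref{eq:sym} follows from \eqref{eq:fourier}.

\textit{Running time:} Both sums have the form $\sum_{\bs x\in V}\prod_jy_j^{\ell_j(\bs x)}$, with a subspace $V$, fewer than $2n$ linear forms $\ell_j$, and constants $0<y_j\le1$.
Drop the forms with $y_j=1$ and put $v_j=1/y_j-1$.
Expanding $y_j^{\ell_j(\bs x)}=y_j(1+v_j\mathbf 1[\ell_j(\bs x)=0])$ turns the sum into
\[
|V|\Big(\prod_jy_j\Big)\sum_S2^{-\mathrm{rank}(S)}\prod_{j\in S}v_j ,
\]
where the rank is that of the forms $\ell_j$, $j\in S$, restricted to $V$.
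Rounding each $v_j$ to a rational with relative error at most $n^{-2}$ changes this by a factor $1+O(1/n)$.
Lemma~\ref{lem:LY} completes the proof.
\end{proof}

Under the randomized ETH, Theorem~\ref{thm:markov} therefore determines exactly which of these rational sources allow certification in time $\exp(n^{1-\xi})$ for some $\xi>0$.

\noindent\textit{Example:} The chain with $(p_{01},p_{10})=(0.49,0.50)$ obeys \eqref{eq:ferro}.
The chain with $(p_{01},p_{10})=(0.50,0.51)$ is hard to certify.

Hardness can occur even when the most probable output is known in advance.
Suppose that $a>0$ and $-a^2/4\le\rho<0$.
For $i_1<i_2<\cdots$, let $m_j$ be the bias of $\X_{i_1}\oplus\dots\oplus\X_{i_j}$.
Then $m_0=1$, $m_1=a$, and the Markov property gives
\[
m_{j+1}=am_j+\rho^{\,i_{j+1}-i_j}(m_{j-1}-am_j).
\]
If $m_j\ge am_{j-1}/2>0$, then $|m_{j-1}-am_j|\le2m_j/a$, and so $m_{j+1}\ge am_j/2$.
All biases are thus positive, and zero is the most probable output of every corrector.
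These sources satisfy the coset-coset inequality and are still hard to certify.

\subsection{Oscillator-Based Sources}

We consider the phase model of Baudet et al.\ \cite{Baudet} with a symmetric duty cycle.
The phase $\phi_1$ is uniform on $\mathbb R/\mathbb Z$.
Its increments are independent Gaussians with mean $\nu$ and variance $\sigma^2>0$.
The raw bit $\X_i$ is 0 if $\phi_i\in[0,1/2)$ and 1 otherwise.
Here, $\nu$ is the ratio of the oscillator frequency to the sampling frequency, and $\sigma^2$ is the jitter accumulated between samples.
The individual bits are unbiased, so frustration has to come from longer parities.

\begin{theorem}\label{thm:osc}
For all fixed $\sigma>0$ and $\nu$ with $2\nu\notin\mathbb Z$, this source is hard to certify.
\end{theorem}

\begin{proof}
Put $\beta=e^{-2\pi^2\sigma^2}<1$.
The $j$-step transition operator $T$ multiplies the Fourier mode of frequency $l$ by $e^{2\pi\mathrm il\nu j}\beta^{l^2j}$.
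Its density tends uniformly to 1 as $j$ grows, so the source is $\psi$-mixing.
The square wave $\chi$ with $\chi(\phi_i)=(-1)^{\X_i}$ has only odd frequencies, with coefficients of modulus $2/(\pi|l|)$.
The bias of $\X_1\oplus\X_{1+j}$ is therefore
\begin{equation}\label{eq:auto}
\rho_j=\frac8{\pi^2}\sum_{l\ge1\text{ odd}}\frac{\cos(2\pi l\nu j)}{l^2}\,\beta^{l^2j}=\frac8{\pi^2}\beta^j\cos(2\pi\nu j)+O(\beta^{9j}).
\end{equation}
By Theorem~\ref{thm:main}, it suffices to find two parities with a common bias $a\ne0$ whose XOR has bias $c<a^2$.

\textit{Case 1: $4\nu\notin\mathbb Z$.}
Infinitely many $j\ge1$ satisfy $2\nu j\bmod1\in[1/4,2/5]$.
For irrational $\nu$, this follows from density.
Otherwise, $2\nu$ has order $q\ge3$ modulo 1, and the interval contains a multiple of $1/q$.
Indeed, its length exceeds $1/7$, and the cases $q=3,4,5,6$ are immediate.

For such $j$, we have $\cos(4\pi\nu j)\le0$ and $\cos^2(2\pi\nu j)\ge(1+\cos(4\pi/5))/2>0$.
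Take the parities $\X_1\oplus\X_{1+j}$ and $\X_{1+j}\oplus\X_{1+2j}$.
By \eqref{eq:auto}, $a^2=\rho_j^2=\Omega(\beta^{2j})$, while $c=\rho_{2j}\le O(\beta^{18j})$.
A large enough $j$ works.

\textit{Case 2: $4\nu$ is an odd integer.}
For odd $j$, \eqref{eq:auto} gives $\rho_j=0$ and $|\rho_{2j}|\ge8\beta^{2j}/\pi^2$.
Take the parities $\X_1\oplus\X_{1+2j}$ and $\X_{1+j}\oplus\X_{1+3j}$.
Then $a=\rho_{2j}$ and
\[
c=\int_0^1\chi\cdot T\big(\chi\cdot T(\chi\cdot T\chi)\big)\,d\phi .
\]
Multiplication by $\chi$ preserves the $L^2$ norm and exchanges odd and even frequencies.
The innermost and outermost $T$ act on odd frequencies, so each multiplies the norm by at most $\beta^j$.
The middle one acts on $\chi\cdot T\chi$, which has even frequencies and mean $\rho_j=0$, so it multiplies the norm by at most $\beta^{4j}$.
Hence, $|c|\le\beta^{6j}<a^2$ for large $j$.
\end{proof}

\subsection{Sources with Only an Entropy Guarantee}

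An attraction of \eqref{eq:GV} is that the designer needs only a lower bound on the entropy of each bit.
For $0<h<1$, let $M_h$ be the corresponding model with one bit of memory.
It consists of all binary first-order Markov chains, possibly time-varying, whose initial and transition probabilities are all at most $2^{-h}$.
As in \cite{GV}, the \emph{required input min-entropy} of a corrector is the infimum of those $h$ for which $\DD(C)\le0.001$, now under $M_h$.

A \emph{link pattern} is a vector $\bs\lambda\in\F^n$ with $\lambda_1=0$.
For $\bs w\in\F^n$, define $\bs w^{\bs\lambda}$ by
\begin{equation}\label{eq:link}
w^{\bs\lambda}_n=w_n,\qquad w^{\bs\lambda}_i=w_i\oplus\lambda_{i+1}w^{\bs\lambda}_{i+1}.
\end{equation}

\begin{lemma}\label{lem:links}
Let $\varepsilon=2^{1-h}-1$. Under $M_h$,
\begin{equation}\label{eq:class}
\DD(C)=\max_{\bs\lambda}\ \log\sum_{\bs w\in C}\varepsilon^{\HW(\bs w^{\bs\lambda})}\ \le\ \log\sum_{\bs w\in C}\varepsilon^{\HW(\bs w)/2}.
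\end{equation}
Moreover, $M_h$ has the same function $\HH$ as a regular model, and $\HH(\F^n)=hn$.
\end{lemma}

\begin{proof}
A law in $M_h$ has $2n-1$ parameters, each ranging over $[1-2^{-h},2^{-h}]$.
The probability of an output is affine in each parameter separately, so it is maximized with all parameters at endpoints.
Such a source is, up to translation by a fixed vector,
\begin{equation}\label{eq:linked}
\X_i=\lambda_i\X_{i-1}\oplus\mathcal E_i,
\end{equation}
where the $\mathcal E_i$ are independent with bias $\varepsilon$.
It has min-entropy $hn$, and $\bs w\cdot\X=\bs w^{\bs\lambda}\cdot\mathcal E$.
Its biases $\varepsilon^{\HW(\bs w^{\bs\lambda})}$ are positive, so \eqref{eq:fourier} gives the equality in \eqref{eq:class}.
By \eqref{eq:link}, $\HW(\bs w)\le2\,\HW(\bs w^{\bs\lambda})$.
This proves the inequality, and shows that the $2^{n-1}$ sources \eqref{eq:linked} form a regular model with $\omega=\sqrt\varepsilon$.
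\end{proof}

Thus, \eqref{eq:GV} remains a valid bound for $M_h$ when $\varepsilon$ is replaced by $\sqrt\varepsilon$.
Our last theorem shows that some loss in the required input min-entropy is unavoidable for any efficient bound.

\begin{theorem}\label{thm:class}
For every fixed $h\in(0,1)$, the model $M_h$ is hard to certify.
Moreover, there is $\gamma'>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes correctors with required input min-entropy at most $h$ from those requiring at least $h+\gamma'$.
\end{theorem}

\begin{proof}
Use blocks of length $L=10$, and in each block take
\[
\mathcal A=\X_2\oplus\X_5,\qquad\mathcal B=\X_1\oplus\X_2\oplus\X_8 .
\]
Call $\{1,2\}$, $\{5\}$ and $\{8\}$ the \emph{windows} of a block.
Each window is followed by a gap of two positions, on which every $\bs w\in B[n']$ vanishes.

Given $\bs\lambda$, obtain $\bs\lambda'$ by setting the link to zero at the first position of every window and of the tail.
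We claim that $\HW(\bs w^{\bs\lambda'})\le\HW(\bs w^{\bs\lambda})$ for all $\bs w\in B[n']$.
The two words agree on the tail, and $\bs w^{\bs\lambda'}$ vanishes on all gaps.
Consider a window together with the gap after it.
If $\bs w^{\bs\lambda}$ is zero at the first position of the gap, the two words agree on the window.
Otherwise, \eqref{eq:link} forces $\bs w^{\bs\lambda}$ to be one at both positions of the gap, whereas $\bs w^{\bs\lambda'}$ has weight at most two on the window.
This proves the claim.

The maximum in \eqref{eq:class} is therefore attained by a pattern of the form $\bs\lambda'$.
Under such a pattern, the $p$ pairs and the tail are independent, and the tail has min-entropy $hn'$.
In each block,
\[
\mathcal A=\lambda_2\mathcal E_1\oplus\mathcal E_2\oplus\mathcal E_5,\qquad
\mathcal B=(1\oplus\lambda_2)\mathcal E_1\oplus\mathcal E_2\oplus\mathcal E_8,
\]
and $\lambda_2$ can be chosen freely block by block.
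Hence, the left side of \eqref{eq:embed} is zero for the set $Q$ of the two laws with biases
\[
(\varepsilon^2,\varepsilon^3,\varepsilon^3)\qquad\text{and}\qquad(\varepsilon^3,\varepsilon^2,\varepsilon^3).
\]
Both satisfy $|c|\le\min(a,b)$, and
\[
4\left(2^{-h_A-h_B}-2^{-h_{AB}}\right)=(1+\varepsilon^2)^2-(1+\varepsilon^2+2\varepsilon^3)=\varepsilon^2(1-\varepsilon)^2>0 .
\]
So $Q$ is repulsive, and Lemmas~\ref{lem:assemble} and~\ref{lem:links} show that $M_h$ is hard to certify.

Finally, take $\gamma$ from Definition~\ref{def:hard} for any fixed $\delta$, and let $\gamma'=\min(\gamma,1-h)/2$.
A corrector with $\DD(C)\le2^{-\gamma n}$ meets the acceptance criterion at $h$ when $n$ is large.
Replacing $h$ by $h+\gamma'$ in \eqref{eq:linked} multiplies the probability of each input by at least $2^{-\gamma'n}$.
A corrector with deficiency at least $\gamma n$ under $M_h$ thus has deficiency at least $\gamma n/2$ under $M_{h+\gamma'}$.
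The models shrink as $h$ grows, so this corrector requires input min-entropy at least $h+\gamma'$.
\end{proof}

\section{Conclusion}

We have shown that the tight bound of Gruji\'c and Verbauwhede extends to stationary two-state Markov sources that are unbiased or non-negatively correlated.
For the remaining two-state sources with positive transition probabilities, and more generally for all frustrated stationary $\psi$-mixing sources, no polynomial-time bound is tight to within $o(n)$ bits on all correctors unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
The same holds for first-order sources described only by an entropy guarantee.
Selection methods for these models must therefore accept a loss, restrict the family of codes, or rely on the random choice of the matrix.

The constant $\gamma$ from our reduction is small, and we have not determined its best value.
We also do not know whether frustration is the only obstacle for sources with longer memory, or how the oscillator model behaves when $2\nu$ is an integer.

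\end{document}
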